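\documentclass[conference,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\cP{\mathsf{P}_{\mathsf{c}}}
\def\sZ{\mathsf{Z}}
\def\sBer{\mathsf{Bernoulli}}
\def\eL{\eps_{\mathsf{L}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of Piecewise Linearity\\ in Privacy-Aware Guessing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the largest probability $h(\eps)$ with which a finitely valued random variable $Y$ can be guessed from a randomized version of itself, when that version must not allow a correlated, finitely valued secret $X$ to be guessed with probability above $\eps$. Asoodeh, Diaz, Alajaji, and Linder proved that $h$ is piecewise linear. We give a short proof from the definitions: replacing the released variable by the best guess of $Y$ turns the problem into a finite system of linear inequalities, and eliminating the unknowns one by one exhibits $h$ as a minimum of finitely many affine functions. Concavity, continuity, and the existence of an optimal filter with $|\Y|$ outputs follow at the same time. One further inequality recovers the known closed forms for binary variables and for i.i.d.\ binary vectors, the latter on an explicit interval.
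\end{abstract}

\section{Introduction and Preliminaries}
Let $X$ and $Y$ be random variables on finite alphabets $\X$ and $\Y$. Alice holds $Y$ and would like Bob to learn it, but she regards $X$ as a secret. She therefore sends him the output $Z$ of a discrete channel $P_{Z|Y}$ of her choice, called a \emph{filter}, so that $X-Y-Z$ is a Markov chain. What Bob learns about either variable is measured by
\[
\cP(U|Z)\coloneqq\max_g\Pr(U=g(Z))=\sum_z\max_u P_{UZ}(u,z),
\]
where $g$ ranges over all guessing rules. We also write $\cP(U)\coloneqq\max_uP_U(u)$. Asoodeh, Diaz, Alajaji, and Linder \cite{ADAL17} introduced the \emph{privacy-aware guessing function}
\begin{equation}\label{eq:def}
h(\eps)\coloneqq\sup\{\cP(Y|Z):\ \cP(X|Z)\le\eps\}
\end{equation}
for $\eps\ge\cP(X)$, the supremum being over all filters. Their main result \cite[Theorem~1]{ADAL17} is that $h$ is piecewise linear on $[\cP(X),\cP(X|Y)]$.

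The proof appears in the journal version \cite{ADAL19}. There the output alphabet is first reduced to $|\Y|+1$ symbols by the Support Lemma, and concavity is obtained by the method of \cite{WW}. The two guessing probabilities are then shown to be linear along short segments issuing from any filter, with a length that is uniform over directions. Finally, a study of directional derivatives produces a piecewise linear path of optimal filters.

The shortest earlier route that we know of is due to Osia \emph{et al.} \cite[Theorem~2 and Corollary~1]{Osia}; see also \cite{RG}. It is written for a privacy measure based on guessing entropy, but it can be adapted to $h$. After bounding the output alphabet, one cuts the simplex of posterior distributions into polytopes on which the privacy measure is linear. Each posterior is split into vertices of its polytope, which by convexity does not lower the utility. This gives a linear program indexed by all the vertices, and piecewise linearity is quoted from the sensitivity theory of linear programs.

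Both arguments retain a nonlinear convex objective, and much of their work goes into coping with it. We remove it at the outset by letting Alice send Bob's best guess in place of $Z$. The objective becomes $\Pr(Z=Y)$, which is linear in the filter. The resulting proof (Theorem~\ref{thm:main}) needs no Support Lemma, no compactness, no prior proof of concavity, no extreme points, and no theorem on linear programs. The single fact about linear inequalities that it uses is proved on the spot.

The ingredients are old, and our contribution is to observe that they suffice. Absorbing the receiver's decision into the channel is the revelation principle, used in this form in differential privacy \cite{GRS} and in Bayesian persuasion \cite{KG}. Shokri \cite[Theorem~1]{Shokri} expressed a constraint on an optimal adversary by linear inequalities, for a fixed output alphabet and a linear cost; see also \cite{Huang} for binary models. The elimination procedure is that of Fourier and Motzkin \cite[Section~12.2]{Schrijver}.

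The proof of the main theorem is contained in Section~\ref{sec:main}. In \cite{ADAL17,ADAL19}, the directional derivatives also serve to compute the last slope of $h$, and through it the closed forms in \cite[Theorems~2 and~3]{ADAL17}. To show that nothing is lost by discarding them, we recover that slope from one inequality (Proposition~\ref{prop:last}) and deduce both formulas (Corollaries~\ref{cor:binary} and~\ref{cor:vector}).

\section{Scalar Case}
Write $P(x,y)\coloneqq P_{XY}(x,y)$, $q_y\coloneqq P_Y(y)$, $N\coloneqq|\Y|$, and $\pi\coloneqq\cP(X|Y)$. The joint distribution is arbitrary; in particular, zeros and ties are allowed.

\subsection{Piecewise Linearity}\label{sec:main}
The following statement contains \cite[Theorem~1]{ADAL17}. (When $\cP(X)=\pi$, the interval considered there is a single point.)

\begin{theorem}\label{thm:main}
There are finitely many affine functions $\ell_1,\dots,\ell_J$ such that
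\begin{equation}\label{eq:min}
h(\eps)=\min_{1\le j\le J}\ell_j(\eps)\qquad\text{for all }\eps\ge\cP(X).
\end{equation}
In particular, if $\cP(X)<\pi$, then $h$ is affine on each closed interval of some finite partition $\cP(X)=\eps_0<\dots<\eps_K=\pi$.
\end{theorem}

\begin{proof}
Call $(\eps,u)\in\R^2$ \emph{achievable} if some filter has $\cP(X|Z)\le\eps$ and $\cP(Y|Z)\ge u$.

\emph{Step 1: Send the guess.} Given such a filter, let $Z'=f(Z)$ be a best guess of $Y$ from $Z$. Then $Z'$ is the output of a filter with alphabet $\Y$, and
\[
\Pr(Z'=Y)\ge u,\qquad \cP(X|Z')\le\eps,
\]
the latter because a guess based on $Z'$ is also a guess based on $Z$. Conversely, a filter with these two properties achieves $(\eps,u)$, since $\cP(Y|Z')\ge\Pr(Z'=Y)$. Writing $F_{yz}$ for $P_{Z'|Y}(z|y)$, we see that $(\eps,u)$ is achievable if and only if some real $N\times N$ matrix $F$ satisfies
\begin{gather*}
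F_{yz}\ge0\ \ \text{for all }y,z,\qquad \sum_zF_{yz}=1\ \ \text{for all }y,\\
\sum_yq_yF_{yy}\ge u,\\
\sum_{y,z}P(g(z),y)F_{yz}\le\eps\ \ \text{for all }g:\Y\to\X.
\end{gather*}
Counting each equation as two inequalities, this is a finite system of non-strict linear inequalities in $(\eps,u,F)$.

\emph{Step 2: Eliminate the filter.} Let $t$ be an entry of $F$. Each inequality involving $t$ can be written as $A_i\le t$ or as $t\le B_k$, with $A_i$ and $B_k$ affine in the other variables. Some real $t$ satisfies them all if and only if $A_i\le B_k$ for all $i,k$. Replace them by these finitely many inequalities, and keep those not involving $t$. After doing this for each entry in turn, we have described the achievable pairs by a finite system of non-strict linear inequalities in $(\eps,u)$ alone.

\emph{Step 3: Read off $h$.} Write those inequalities of the final system that bound $u$ from above as $u\le\ell_j(\eps)$, $1\le j\le J$. Fix $\eps\ge\cP(X)$. A constant $Z$ achieves $(\eps,0)$, and raising $u$ from $0$ can violate only these $J$ inequalities. Since no $u>1$ is achievable, $J\ge1$, and the largest achievable $u$ is $\min_j\ell_j(\eps)$. This is \eqref{eq:min}. For the partition, cut $[\cP(X),\pi]$ at the finitely many points where two distinct functions $\ell_j$ agree.
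\end{proof}

The other basic properties of $h$ are now consequences. By \eqref{eq:min}, $h$ is concave and continuous. By Step~3 the pair $(\eps,h(\eps))$ is achievable, so Step~1 gives
\begin{equation}\label{eq:direct}
h(\eps)=\max\{\Pr(Z=Y):\ Z\in\Y,\ \cP(X|Z)\le\eps\}.
\end{equation}
Hence $h(\eps)<1=h(\pi)$ for $\eps<\pi$, and by concavity $h$ is strictly increasing on $[\cP(X),\pi]$.

Equation \eqref{eq:direct} also shows that $N$ output symbols suffice. The function $\underline{h}$ obtained by requiring $Z\in\Y$ in \eqref{eq:def} is studied separately in \cite[Section~II-D]{ADAL19}, as a lower bound on $h$ that might fail to be concave. In fact $\underline{h}=h$.

\subsection{The Last Linear Piece}
Assume that $\cP(X)<\pi$, and discard any $y$ with $q_y=0$. For each $y\in\Y$ fix a maximizer $x_y$ of $P(\cdot,y)$, and put
\[
\Delta(y,z)\coloneqq P(x_y,y)-P(x_z,y)\ge0,\qquad y,z\in\Y.
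\]
Let $\rho$ be the maximum of $\Delta(y,z)/q_y$, attained at $(y,z)=(r,s)$. If $\rho$ were zero, we would have $\pi=\sum_yP(x_s,y)\le\cP(X)$. Thus $\rho>0$ and $r\ne s$. As in \cite{ADAL19}, let $\sZ^{r,s}(\gamma)$ denote the filter that changes $r$ into $s$ with probability $\gamma$ and otherwise copies its input.

\begin{proposition}\label{prop:last}
Let $\eps\in[\cP(X),\pi]$ and $\gamma\coloneqq(\pi-\eps)/\Delta(r,s)$. Then $h(\eps)\le1-\gamma q_r$. If $\gamma\le1$ and
\begin{equation}\label{eq:cond}
x_s\ \text{maximizes}\ x\mapsto P(x,s)+\gamma P(x,r),
\end{equation}
then equality holds and $\sZ^{r,s}(\gamma)$ is optimal.
\end{proposition}

\begin{proof}
Take a filter $F$ with output alphabet $\Y$, and let Bob guess $x_z$ on seeing $z$. Since $\Delta(y,y)=0$,
\begin{align*}
\cP(X|Z)\ge\Pr(X=x_Z)&=\pi-\sum_{y,z}F_{yz}\Delta(y,z)\\
&\ge\pi-\rho\Pr(Z\ne Y).
\end{align*}
By \eqref{eq:direct}, $1-h(\eps)\ge(\pi-\eps)/\rho=\gamma q_r$.

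Under $\sZ^{r,s}(\gamma)$, the vector $P_{XZ}(\cdot,z)$ is a nonnegative multiple of $P(\cdot,z)$ for $z\ne s$, and equals $P(\cdot,s)+\gamma P(\cdot,r)$ for $z=s$. So \eqref{eq:cond} makes $x_Z$ a best guess of $X$. Therefore $\cP(X|Z)=\pi-\gamma\Delta(r,s)=\eps$, while $\Pr(Z=Y)=1-\gamma q_r$.
\end{proof}

If $x_s$ is the only maximizer of $P(\cdot,s)$, then \eqref{eq:cond} holds for all small $\gamma$, and the last piece of $h$ has slope $1/\rho$. This slope and this filter were found for $\underline{h}$ in \cite[Theorem~3]{ADAL19}.

\subsection{Binary Case}
Write $\bar a\coloneqq1-a$. Let $X\sim\sBer(p)$ with $\frac12\le p<1$, and let $Y$ be binary with $P_{Y|X}(1|0)=\alpha$ and $P_{Y|X}(0|1)=\beta$, where $\alpha,\beta\in[0,\frac12)$. Set
\[
q\coloneqq\alpha\bar p+\bar\beta p,\quad d_0\coloneqq\bar\alpha\bar p-\beta p,\quad d_1\coloneqq\bar\beta p-\alpha\bar p.
\]
Here the last piece is the whole graph.

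\begin{corollary}[{\cite[Theorem~2]{ADAL17}}]\label{cor:binary}
If $d_0>0$, then $\pi=\bar\alpha\bar p+\bar\beta p$, and for $\eps\in[p,\pi]$,
\[
h(\eps)=\begin{cases}
1-q(\pi-\eps)/d_1&\text{if }\alpha\bar\alpha\bar p^2<\beta\bar\beta p^2,\\
1-\bar q(\pi-\eps)/d_0&\text{otherwise.}
\end{cases}
\]
An optimal filter is $\sZ^{1,0}((\pi-\eps)/d_1)$ in the first case and $\sZ^{0,1}((\pi-\eps)/d_0)$ in the second.
\end{corollary}

\begin{proof}
Since $d_1-d_0=p-\bar p$, we have $d_1\ge d_0>0$. Hence $x_y=y$, $\Delta(y,1-y)=d_y$, and $\pi=\bar\alpha\bar p+\bar\beta p=p+d_0$. The identity
\[
d_1\bar q-d_0q=2(\beta\bar\beta p^2-\alpha\bar\alpha\bar p^2)
\]
lets us take $(r,s)=(1,0)$ in the first case and $(r,s)=(0,1)$ in the second. In both, $\gamma d_r=\pi-\eps\le d_0=\min\{d_r,d_s\}$. Thus $\gamma\le1$ and $\gamma d_r\le d_s$. The last inequality is \eqref{eq:cond}, so Proposition~\ref{prop:last} applies.
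\end{proof}

\section{I.I.D. Binary Vector Case}
Let $(X^n,Y^n)$ consist of $n$ independent copies of the binary pair above, with $\beta=\alpha$ and $\bar\alpha>p$. In \cite{ADAL17}, $\underline{h}_n(\eps)$ denotes the maximum of $\cP(Y^n|Z^n)^{1/n}$ over all filters, possibly with memory, such that $Z^n\in\{0,1\}^n$ and $\cP(X^n|Z^n)\le\eps^n$. By \eqref{eq:direct}, the restriction on the alphabet costs nothing: $\underline{h}_n(\eps)^n=h(\eps^n)$, where $h$ now refers to the pair $(X^n,Y^n)$.

The next result is \cite[Theorem~3]{ADAL17} with an explicit value for its threshold. We write $\mathbf 0$ and $\mathbf 1$ for the all-zero and all-one vectors.

\begin{corollary}\label{cor:vector}
Define
\begin{align*}
\eL&\coloneqq\big(\bar\alpha^n-(\bar\alpha\bar p)^n+(\alpha p)^n\big)^{1/n},\\
\zeta_n(\eps)&\coloneqq\frac{\bar\alpha^n-\eps^n}{(\bar\alpha p)^n-(\alpha\bar p)^n}.
\end{align*}
Then $p\le\eL<\bar\alpha$. For $\eps\in[\eL,\bar\alpha]$ we have $\underline{h}_n(\eps)^n=1-\zeta_n(\eps)q^n$, and $\sZ^{\mathbf 1,\mathbf 0}(\zeta_n(\eps))$ is optimal among all filters.
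\end{corollary}

\begin{proof}
The intervals $[\alpha p,\bar\alpha\bar p]$ and $[p,\bar\alpha]$ have the same length $d_0=\bar\alpha-p>0$, and $\alpha p\le p$. Convexity of $t\mapsto t^n$ gives $0<(\bar\alpha\bar p)^n-(\alpha p)^n\le\bar\alpha^n-p^n$, that is, $p\le\eL<\bar\alpha$.

We apply Proposition~\ref{prop:last} to $(X^n,Y^n)$ at level $\eps^n$. As $d_0>0$, we have $x_y=y$ and $\pi=\bar\alpha^n$. Let $a\coloneqq P_{X|Y}(1|1)$. Since $p\ge\frac12$, we have $\frac12<P_{X|Y}(0|0)\le a$, so every value of $P_{X^n|Y^n}$ lies in $[\bar a^n,a^n]$. The ratio $\Delta(y,z)/q_y$ is a difference of two such values, and it equals $a^n-\bar a^n$ at $(\mathbf 1,\mathbf 0)$. We may therefore take $(r,s)=(\mathbf 1,\mathbf 0)$, which gives $q_r=q^n$ and $\gamma=\zeta_n(\eps)$. The assumption $\eps\ge\eL$ reads
\begin{equation}\label{eq:range}
\gamma\big[(\bar\alpha p)^n-(\alpha\bar p)^n\big]\le(\bar\alpha\bar p)^n-(\alpha p)^n,
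\end{equation}
and this forces $\gamma\le1$ because $p\ge\bar p$.

If $x$ has $k$ ones, the function in \eqref{eq:cond} takes the value
\[
c_k=(\bar\alpha\bar p)^{n-k}(\alpha p)^k+\gamma(\alpha\bar p)^{n-k}(\bar\alpha p)^k,
\]
with $0^0=1$. The weighted AM--GM inequality, applied to each term, gives $c_k\le(1-\frac kn)c_0+\frac knc_n$. By \eqref{eq:range}, $c_n\le c_0$. Hence $c_k\le c_0$ for all $k$, which is \eqref{eq:cond}.
\end{proof}

\end{document}
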